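# What Long Counterexamples Cost: Upper and Lower Bounds for Learning Mealy Machines with Small Strongly Connected Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best known active learning algorithms use $\mathcal O(kmn^2+nm\log m)$ input symbols to learn a Mealy machine with $n$ states and $k$ inputs from counterexamples of length $m$. Kruger showed that $L^{\#}$ needs $\Omega(kmn^2)$ symbols even when all cycles are self-loops. We prove that this cost is avoidable on all machines with small strongly connected components. Given a bound $s$ on the component size, our deterministic algorithm $L^\circ$ uses $\mathcal O(kn^3)+s^{\mathcal O(1)}(n^4\log n+nm\log m)$ symbols. We also prove a lower bound for all randomized learners whose hypotheses have at most $m/4$ states, counting each hypothesis state as one symbol. If $k\ge\log m$ and $6\lceil\log m\rceil\le n\le m/2$, self-loops alone force a cost of $\Omega(nm/\log m)$. Finally, for $k\ge2$, a cost that is polynomial in $n$ and independent of $m$ is possible if and only if both $k$ and $s$ are bounded.

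## 1 Introduction

In active automata learning, a learner builds a model of a black-box system by questioning a teacher [1]. For Mealy machines there are two kinds of questions.

**Output queries** The learner supplies an input word and receives the outputs.

**Equivalence queries** The learner supplies a hypothesis. The teacher accepts it or returns a counterexample.

Executing a query takes time proportional to its length. We therefore study the *symbol complexity*, the total length of all output queries. The algorithms TTT [7], ADT [6] and $L^{\#}$ [16] have symbol complexity
$$\mathcal O(kmn^2+nm\log m),$$
where $k$ is the number of inputs, $n$ the number of states and $m$ the length of the longest counterexample. The first term arises because a long suffix of a counterexample becomes a witness for two states, and is then used to identify transitions.

For example, consider a handshake that expects *connect*, *key* and *finish* in this order and ignores *ping*. An execution log may contain thousands of *ping*s between the three relevant inputs. Every query that uses this log as a witness repeats them. Kruger [11] turned such padding into a lower bound: strategic $L^{\#}$ needs $\Omega(kmn^2)$ symbols on machines whose only cycles are self-loops. The heuristics in that thesis reduce the use of long witnesses but do not improve the worst-case bound. The thesis asks for lower bounds that contain $m$ and hold for every learner.

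This leaves the question of how much of the cost is due to the loops and how much to the algorithm. We study it for all machines whose strongly connected components have at most $s$ states. The case $s=1$ consists of the machines whose only cycles are self-loops.

1. **The term $kmn^2$ is avoidable.** Given $s$, the algorithm $L^\circ$ uses at most $n$ equivalence queries and $\mathcal O(kn^3)+s^{\mathcal O(1)}(n^4\log n+nm\log m)$ symbols (Theorem 3.7). For constant $s$, the part that depends on $m$ has the same order as the usual binary search on the counterexamples.
2. **The cost stops growing with $m$.** For $s=1$, we can replace $m$ by $\min\{m,\binom{n+k}{k}\}$. For any fixed $k$ and $s$, we can replace it by a polynomial in $n$ (Theorem 4.2).
3. **Neither bound can be improved much.** We prove a lower bound for all randomized learners whose hypotheses have at most $m/4$ states, where each hypothesis state counts as one symbol (Theorem 5.2). Suppose $s$ is constant, $k\ge\log m$, $n\ge6\lceil\log m\rceil$ and $m\ge kn^2+n^3$. Then $L^\circ$ is optimal among these learners up to a factor $\mathcal O(\log^2m)$. In the same cost measure, and for $k\ge 2$, a polynomial bound without $m$ exists exactly when $k$ and $s$ are bounded (Corollary 5.4).

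**Related work.** Balcázar et al. [3] asked whether the *number* of queries must depend on $m$. We treat the corresponding question for symbols. Further lower bounds on the number of queries appear in [12].

The outer loop of $L^\circ$ combines Angluin's observation table [1] with the binary search of Rivest and Schapire [15]; see [8] for variants. Replacing long witnesses by short ones is also the aim of TTT [7] and of Kruger's $L^{\#}_Z$ [11]. Deleting parts of a failing test is standard in testing [9, 17]. Our main contribution is a way to organize the deletions so that their total cost, over the whole run, is linear in $n$.

For $s=1$, the query-free shortening in Section 4 is essentially the normal form of Brzozowski and Fich [4]. Masopust and Thomazo [13] determined its maximal length (see also [10]), and it can be computed from the ranker depths of [5]. We extend it to larger components. Our lower bound uses the extremal words of [13] and a teacher in the style of Angluin's approximate fingerprints [2].

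**Approach.** After the preliminaries (Section 2), we present $L^\circ$ (Section 3) and shorten counterexamples without queries (Section 4). Section 5 contains the lower bounds. The proofs for Sections 3 and 4 are in Appendix A.

## 2 Preliminaries

Logarithms are binary and we assume $m\ge2$. For $w=a_1\cdots a_h$ we write $w[i:j]=a_{i+1}\cdots a_j$.

### 2.1 Mealy Machines and the Learning Game

**Definition 2.1.** A *Mealy machine* $\mathcal M=(Q,I,O,q_0,\delta,\lambda)$ has total functions $\delta\colon Q\times I\to Q$ and $\lambda\colon Q\times I\to O$, extended to words as usual. A *component* is a maximal set of mutually reachable states. The class $\mathcal C(n,k,s)$ contains the machines with at most $n$ states, $k$ inputs, and at most $s$ states per component.

A run never returns to a component that it has left. It therefore changes component at most $n-1$ times.

**Definition 2.2.** The teacher holds a machine $\mathcal M$. It answers an *output query* $w\in I^*$ with $\lambda(q_0,w)$. It answers an *equivalence query* $\mathcal H$ with `yes` if $\mathcal H$ and $\mathcal M$ produce the same outputs on all words. Otherwise it returns any word on which their outputs differ. The learner finishes when it receives `yes`.

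For a nonempty word $w$, let $\mathsf{out}(w)$ be the last symbol of $\lambda(q_0,w)$. A nonempty word $v$ *separates* $u$ from $u'$, or is a *witness* for them, if $\mathsf{out}(uv)\neq\mathsf{out}(u'v)$. In that case $u$ and $u'$ reach different states.

### 2.2 Test Sets

The learner maintains a set $E$ of nonempty words, called *tests*. Initially $E$ is empty.

**Definition 2.3.** Words $u,u'$ are *equivalent*, written $u\equiv u'$, if no test separates them. We write $c(E)$ for the number of equivalence classes. To *classify* $u$ is to query $ue$ for all $e\in E$.

The class of a word depends only on the state that it reaches, so $1\le c(E)\le n$. Answers are stored, so no query is repeated.

Tests are added only by *refinement steps*. Suppose $u\equiv u'$ and $a\in I$. If $a$ separates $u$ from $u'$, we may add $a$. If $e\in E$ separates $ua$ from $u'a$, we may add $ae$. Each step increases $c(E)$. Hence there are at most $n-1$ tests, each of length at most $n-1$.

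## 3 The $L^\circ$ Algorithm

The algorithm is given $s$, but not $n$ or $m$. Throughout this section, the target is in $\mathcal C(n,k,s)$ and $t=s^2+1$.

### 3.1 Motivation and Definitions

We want to shorten every witness before it enters $E$. If all cycles are self-loops, one binary search finds one relevant input of a witness. However, a witness can have $\Theta(n)$ relevant inputs and still split only one class. Shortening the witnesses independently thus gives a bound of only $\mathcal O(n^2)$ searches.

The remedy is to use the deletions that fail. A failed deletion shows that two prefixes of the witness reach different states, and it supplies a long witness for them. We keep this evidence and later turn it into new classes. Doing so requires further searches, which create further evidence. To bound this process, we keep all pending evidence along a single run of the target, where a component cannot be entered twice.

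**Definition 3.1.** A *block* consists of a word called its *end*, $s+1$ distinct prefixes of the end called its *marks*, and a witness of length at most $m$ for every two marks. A sequence of blocks is *aligned* if the end of each block is a prefix of all marks of the next block.

The marks of a block reach $s+1$ different states, so the run changes component between the first mark and the last. An aligned sequence therefore has fewer than $n$ blocks. The algorithm keeps a stack of blocks that is aligned from bottom to top.

### 3.2 Sub-routines

The first sub-routine either shortens a witness completely or makes certified progress along it.

**Lemma 3.2.** *Let $v$ separate $u$ from $u'$, with $|v|\le m$. There is a procedure* Advance$(u,u',v)$ *that returns one of the following:*

- *(a) a word $y$ with $|y|\le t^2$ that separates $u$ from $u'$;*
- *(b) a nonempty word $y$ with $|y|\le t^2$, a word $v'$ with $|v'|\le m$ that separates $uy$ from $u'y$, and a block. Either the block has end $uy$ and all its marks extend $u$ (a* left *block), or it has end $u'y$ and all its marks extend $u'$ (a* right *block).*

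*It asks $\mathcal O(t^6\log m)$ output queries, each of length at most $\max(|u|,|u'|)+m+t^2$.*

The other two sub-routines add tests.

**Lemma 3.3.** *Let $y$ be nonempty, and suppose that $y$ separates $u$ from $u'$ or that $uy\not\equiv u'y$. There is a procedure* Split$(u,u',y)$ *that classifies $\mathcal O(|y|)$ prefixes of $uy$ and $u'y$ and performs refinement steps, after which $uz\not\equiv u'z$ for every proper prefix $z$ of $y$.*

**Lemma 3.4.** *Suppose $x\equiv xy$, and we are given prefixes $y_0,\dots,y_s$ of $y$ such that the words $xy_j$ are pairwise inequivalent. There is a procedure* Pump$(x,y)$ *that performs a refinement step. It classifies $\mathcal O(s\log n+\log|y|)$ words of length $\mathcal O(n|xy|)$.*

Thus, if the current classes suggest a cycle through more than $s$ states, we obtain a new class without using a long witness.

**Algorithm 1.** Separating two equivalent words $u,u'$, given a witness $v$.

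```
procedure Separate(u, u', v)
    y ← ε
    loop
        call Advance(uy, u'y, v) and append the short word it returns to y
        if case (a) occurred, or uy ≢ u'y then exit the loop
        record the returned block and set v ← v'
    end loop
    choose the side (left or right) with the most recorded blocks
    push the recorded blocks of that side, in the order of recording
    Split(u, u', y)
end procedure
```

**Lemma 3.5.** *Suppose $u\equiv u'$, the word $v$ separates them, $|v|\le m$, and all ends on the aligned stack are prefixes of both $u$ and $u'$. Then* Separate *terminates and the stack remains aligned. If it pushes $b$ blocks whose ends lie in $g$ classes at that time, then it calls* Advance *at most $2b+1$ times and increases $c(E)$ by at least $\max(1,g)$.*

### 3.3 Main Loop of $L^\circ$

The *basis* $S$ is a prefix-closed set of pairwise inequivalent words. Initially $S=\{\varepsilon\}$ and the stack is empty. If every word in $SI$ is equivalent to a basis word, we define a hypothesis $\mathcal H$ with states $S$ and initial state $\varepsilon$. Here $\delta^{\mathcal H}(u,a)$ is the basis word equivalent to $ua$, and $\lambda^{\mathcal H}(u,a)=\mathsf{out}(ua)$.

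The algorithm repeatedly applies the first applicable rule.

**(R1)** If the stack is not empty, pop its top block.

- (a) If its end is not equivalent to any end left on the stack, do nothing more.
- (b) Otherwise, if two of its marks are equivalent, call Separate on them and their witness.
- (c) Otherwise, write its end as $xy$, where $x\equiv xy$ is an end on the stack. Call Pump$(x,y)$ with the marks of the popped block.

**(R2)** If some word in $SI$ is not equivalent to any basis word, add it to $S$.

**(R3)** If $\mathcal H$ has a component with more than $s$ states, choose a state $x$ in it and a closed walk $y$ from $x$ through $s+1$ states, with $|y|\le(s+1)|S|$. If $xz\equiv\delta^{\mathcal H}(x,z)$ for all prefixes $z$ of $y$, call Pump$(x,y)$. Otherwise let $za$ be the shortest prefix for which this fails, and let $u=\delta^{\mathcal H}(x,z)$. Then $xz\equiv u$ and $xza\not\equiv ua$, so perform a refinement step.

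**(R4)** Ask the equivalence query $\mathcal H$ and stop on `yes`. Otherwise query the counterexample and cut it after its first wrong output, obtaining $a_1\cdots a_h$. For $0\le i<h$, let
$$u_i=\delta^{\mathcal H}(\varepsilon,a_1\cdots a_i),\qquad o_i=\mathsf{out}(u_ia_{i+1}\cdots a_h).$$
Since $o_0\neq o_{h-1}$, binary search finds $i$ with $o_i\ne o_{i+1}$. Call Separate$(u_ia_{i+1},\,u_{i+1},\,a_{i+2}\cdots a_h)$.

By rule (R3), every submitted hypothesis lies in $\mathcal C(n,k,s)$.

### 3.4 Complexity Analysis

We measure the pending evidence by
$$D=(\text{number of blocks on the stack})-(\text{number of classes among their ends}).\tag{1}$$
A pushed block either increases $D$ or is paid for by a class that Split divides. Every decrease of $D$ is paid for by a new class. This gives the central bound.

**Theorem 3.6.** *$L^\circ$ terminates with a correct hypothesis. It asks at most $n$ equivalence queries and calls* Advance *at most $7(n-1)$ times in total.*

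**Theorem 3.7.** *Given $s$, the algorithm $L^\circ$ learns every machine in $\mathcal C(n,k,s)$ from counterexamples of length at most $m$, in deterministic polynomial time, with*
$$\mathcal O(kn^3)+s^{\mathcal O(1)}\,(n^4\log n+nm\log m)$$
*input symbols. All but $\mathcal O(s^{12}n\log m)$ of its output queries have length $\mathcal O(s^4n^2)$.*

## 4 Shortening Counterexamples Without Queries

A machine with small components can change component at only a limited set of positions of a word. This set can be found without knowing the machine. Define
$$B(n)=\binom{n+k}{k}\ \text{ if } s=1,\qquad B(n)=(K+1)^K\binom{n+K}{K}\ \text{ if } s\ge2,$$
where $K=s^2(s^2+1)^{ks^2}$. For fixed $k$ and $s$, this is a polynomial in $n$.

**Lemma 4.1.** *From $w\in I^*$, $s$ and $N\ge1$ we can compute, without queries, a word $w_N$ with $|w_N|\le\min\{|w|,B(N)\}$ and the following property. Any two machines in $\mathcal C(N,k,s)$ whose outputs differ on $w$ also have different outputs on $w_N$. The computation takes polynomial time if $s=1$, or if $k$ and $s$ are fixed.*

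**Theorem 4.2.** *Given $s$, a variant of $L^\circ$ learns every machine in $\mathcal C(n,k,s)$ with at most $n$ hypotheses of at most $n$ states. It meets the symbol bound of Theorem 3.7 with $m$ replaced by $\min\{m,B(n)\}$. It runs in polynomial time if $s=1$, or if $k$ and $s$ are fixed.*

For example, for $s=1$ and fixed $k\ge3$, this gives $\mathcal O(n^{k+1}\log n)$ symbols, however long the counterexamples are.

## 5 Lower Bound Proofs

An equivalence query can be used to test a single word, so a general lower bound must account for hypotheses. The *cost* of a learner is the total length of its output queries plus the total number of states of its hypotheses. For $L^\circ$ and $L^{\#}$, the second summand is at most $n^2$.

We first construct many targets that share one long counterexample. Then we show that a learner must ask many long queries before it can find a short one.

### 5.1 A Counterexample Shared by Many Targets

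The targets have outputs $0$ and $1$. We say that a machine *accepts* a word if its output on that word contains a $1$.

**Lemma 5.1.** *Let $k\ge2$ and $\ell,L,r\ge1$, and let $1\le N\le\binom{L+k^\ell}{L}$. There are a word $w$ of length $r\ell N$ and a family of machines in $\mathcal C(6\ell Lr,\,k,\,2\ell-1)$ with the following properties.*

1. *Every machine in the family outputs $0^{|w|-1}1$ on $w$.*
2. *On any word, the family produces at most one output word other than all zeros.*
3. *Any word $z$ is accepted by at most a fraction $(|z|/|w|)^r$ of the family.*

*Proof.* We read the input in pieces of $\ell$ symbols, which we call *letters*. Number them $1,\dots,\kappa$ in lexicographic order, where $\kappa=k^\ell$.

For a nonempty sequence $\sigma$ of letters, the machine $\mathcal M_\sigma$ waits for the letters of $\sigma$ one after the other. While it waits for $j$, it ignores smaller letters, advances on $j$, and moves to a sink on larger letters. On completing $\sigma$ it outputs $1$ and moves to the sink. All other outputs are $0$.

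Waiting for $j$ takes $\ell$ states for "the current piece agrees with $j$ so far" and $\ell-1$ states for "it is already smaller". Hence $\mathcal M_\sigma$ has $(2\ell-1)|\sigma|+1$ states, and its components have at most $2\ell-1$ states.

Every sequence $p$ of letters factors uniquely as $p=p_\kappa\cdots p_1$, where $p_j$ contains only letters $\le j$ and is empty or ends in $j$. The *address* of $p$ is $d=(d_\kappa,\dots,d_1)$, where $d_j$ counts the letters $j$ in $p_j$. The definition of the machines gives:

$(\ast)$ A machine that waits for $\kappa^{d_\kappa}\cdots1^{d_1}$ completes this sequence exactly at the end of $p$ if and only if $p$ has address $d$.

Following [13], let $W(L,0)=\varepsilon$ and
$$W(L,j)=W(L,j-1)\;j\;W(L-1,j-1)\;j\cdots j\;W(0,j-1).$$
By induction on $\kappa$, each address with sum at most $L$ belongs to exactly one prefix of $W(L,\kappa)$, and there are no other prefixes. Their number is $\binom{L+\kappa}{L}$.

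Let $V$ be the prefix with $N-1$ letters, and let $A$ be the set of the $N$ addresses of its prefixes. Let $h\le L+1$ be the number of letters $\kappa$ in $V\kappa$. For $d\in A$ we have $d_\kappa<h$, and we put
$$\sigma(d)=\kappa^{d_\kappa}\cdots1^{d_1}\,\kappa^{h-d_\kappa}.$$
The family consists of the machines $\mathcal M_{\sigma(d^1)\cdots\sigma(d^r)}$, indexed by $(d^1,\dots,d^r)\in A^r$ and counted with multiplicity. Each has at most $(2\ell-1)(2L+1)r+1\le6\ell Lr$ states. Let $w=(V\kappa)^r$.

*Property 1.* By $(\ast)$, the first part of $\sigma(d)$ is completed at the prefix of $V$ with address $d$. The rest of $V\kappa$ contains exactly $h-d_\kappa$ letters $\kappa$ and ends in one. So each copy of $V\kappa$ completes exactly one $\sigma(d^i)$, at its last letter.

*Property 2.* The letter $\kappa$ is never ignored, and each $\sigma(d)$ contains it $h$ times. A $1$ can therefore appear only at the end of the $rh$-th letter $\kappa$ of the input.

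*Property 3.* We may assume that $z$ contains at least $rh$ letters $\kappa$. Cut $z$ after every $h$-th one, and let $z_1,\dots,z_r$ be the first $r$ parts. These do not depend on the target. If the machine with index $(d^1,\dots,d^r)$ accepts $z$, then by $(\ast)$ each $d^i$ is the address of a proper prefix of $z_i$. This leaves at most $|z_i|/\ell$ choices for $d^i$. The number of accepting machines is thus at most
$$\prod_{i=1}^r\frac{|z_i|}{\ell}\le\Big(\frac{|z|}{r\ell}\Big)^r=N^r\Big(\frac{|z|}{|w|}\Big)^r.\qquad\square$$

### 5.2 A Lower Bound for All Learning Algorithms

**Theorem 5.2.** *Let $k\ge2$, $\ell,L\ge1$, $n\ge6\ell L$ and $2n\le m\le\binom{L+k^\ell}{L}$. For every randomized learner there are a target in $\mathcal C(n,k,2\ell-1)$ and a teacher with the following properties. For hypotheses with at most $m/4$ states, all counterexamples have length at most $m$. The probability that the learner finishes using only such hypotheses, at a cost of at most*
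$$\frac{nm}{192\,\ell L},$$
*is at most $1/3$.*

*Proof.* Apply Lemma 5.1 with $r=\lfloor n/(6\ell L)\rfloor$ and $N=\lfloor m/(r\ell)\rfloor$. Then $m/2\le|w|\le m$, and
$$T:=r|w|/8\ \ge\ nm/(192\,\ell L).$$
The teacher answers a hypothesis $\mathcal H$ as follows.

1. If $\mathcal H$ does not output $0^{|w|-1}1$ on $w$, return $w$.
2. Otherwise let $z_{\mathcal H}$ be the lexicographically first shortest word accepted by $\mathcal H$. If the target does not accept $z_{\mathcal H}$, return it.
3. Otherwise return a shortest counterexample, or `yes` if there is none.

If $\mathcal H$ has $h\le m/4$ states, then $|z_{\mathcal H}|\le h\le|w|/2$. A shortest counterexample has length less than $n+h\le m$ [14].

Fix the random choices of the learner and draw the target uniformly from the family. Call an output query *long* if its length exceeds $|w|/2$. Call the other output queries, and the words $z_{\mathcal H}$, *probes*. Call a run *successful* if it finishes at cost at most $T$ and all its hypotheses have at most $m/4$ states.

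A successful run asks fewer than $r/4$ long queries. It also contains a probe that the target accepts, since the final hypothesis provides one.

For each bit string $\beta$ of length $\lfloor r/4\rfloor$, we simulate the learner without a target:

- Answer each long query according to the next bit of $\beta$. By Property 2, there are at most two possible answers.
- Answer all other queries as if no probe were accepted.
- Stop before the cost exceeds $T$ or a hypothesis has more than $m/4$ states.

Let $X_\beta$ be the set of probes in this simulation. It does not depend on the target. Its words have length at most $|w|/2$ each and at most $T$ in total.

A successful run agrees with some simulation up to its first accepted probe. So the target accepts a word in some $X_\beta$. By Property 3, this has probability at most
$$\sum_\beta\sum_{z\in X_\beta}\Big(\frac{|z|}{|w|}\Big)^r\le2^{r/4}\cdot2^{1-r}\cdot\frac{T}{|w|}=\frac r4\,2^{-3r/4}\le\frac13 .$$
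Averaging over the random choices of the learner gives a single target with success probability at most $1/3$. $\square$

### 5.3 When the Parameter $m$ Is Necessary

**Corollary 5.3.** *Let $m\ge2n$. Every learner whose hypotheses have at most $m/4$ states has the following worst-case expected cost.*

1. *$\Omega(nm)$ for $s=1$, if $k\ge m^\epsilon$ for a fixed $\epsilon>0$ and $n$ is sufficiently large.*
2. *$\Omega(nm/\log m)$ for $s=1$, if $k\ge\log m$ and $n\ge6\lceil\log m\rceil$.*
3. *$\Omega(nm/(\log m\log\log m))$ for $k=2$ and $s=2\ell-1$, if $n\ge6\ell\lceil\log m\rceil$, where $\ell=\lceil\log\lceil\log m\rceil\rceil$.*

*Proof.* Apply Theorem 5.2. For item 1, take $\ell=1$ and $L=\lceil2/\epsilon\rceil$, so that $\binom{L+k}{L}\ge m^2/L!\ge m$. For the other items take $L=\lceil\log m\rceil$, with $\ell=1$ in item 2. Then $k^\ell\ge L$, so $\binom{L+k^\ell}{L}\ge2^L\ge m$. $\square$

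If also $m\ge kn^2+n^3$, Theorem 3.7 matches these bounds up to factors $\mathcal O(\log m)$, $\mathcal O(\log^2m)$ and $\log^{2+o(1)}m$, respectively.

**Corollary 5.4.** *Let $k(n)\ge2$ and $s(n)\ge1$. The classes $\mathcal C(n,k(n),s(n))$ can be learned at an expected cost polynomial in $n$, against teachers with arbitrarily long counterexamples, if and only if $k(n)$ and $s(n)$ are bounded. For $s=1$ and fixed $k\ge3$, the optimal cost is $\Omega(n^k)$ and $\mathcal O(n^{k+1}\log n)$.*

*Proof.* The upper bounds follow from Theorem 4.2.

Suppose $k(n)$ or $s(n)$ is unbounded, and fix an integer $c\ge2$. For infinitely many $n$, one of $\ell=1$ and $\ell=\lceil\log c\rceil$ satisfies $k(n)^\ell\ge c$ and $2\ell-1\le s(n)$. For large such $n$, apply Theorem 5.2 with
$$L=\lfloor n/(6\ell)\rfloor,\qquad m=\binom{L+c}{L}=\Omega(n^c).$$
A run of cost at most $m/32$ has no hypothesis with more than $m/4$ states, and $m/32\le nm/(192\,\ell L)$. So the expected cost is at least $m/48=\Omega(n^c)$. Since $c$ is arbitrary, no polynomial bound exists. Taking $\ell=1$ and $c=k$ gives the bound $\Omega(n^k)$. $\square$

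## 6 Conclusion and Future Work

For machines with components of bounded size, the part of the symbol complexity that depends on the counterexamples drops from $\mathcal O(kmn^2+nm\log m)$ to $\mathcal O(nm\log m)$. This class contains the machines on which $L^{\#}$ was shown to need $\Omega(kmn^2)$ symbols. Our lower bound shows that, with logarithmically many inputs, self-loops already force nearly all of the remaining cost.

We have not optimized the exponent of $s$, and the algorithm gives no improvement when one component contains a large part of the machine. For $s=1$ and fixed $k\ge3$, a factor $n\log n$ remains between the bounds of Corollary 5.4. We have also not implemented $L^\circ$. It would be interesting to test whether its stack of failed deletions reduces the cost of $L^{\#}$ on execution logs.

## A Omitted Proofs

### Lemma 3.2

The procedure maintains a witness $v$ for $u,u'$ with $|v|\le m$, and possibly a *certificate*. A certificate consists of positions $0\le p_1<\dots<p_t<|v|$ and, for all $i<j$, a word $e_{ij}$ such that:

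- $p_j+|e_{ij}|\le m$, and
- for some $x\in\{u,u'\}$, the word $e_{ij}$ separates $x\,v[0:p_i]$ from $x\,v[0:p_j]$.

We say that $e_{ij}$ is *attached* to $p_i$ and $p_j$. Initially there is no certificate. Let $\rho=p_t$ if there is one, and $\rho=|v|-1$ otherwise.

*One round.* While $\rho\ge t^2$, let $d=\lfloor\rho/t^2\rfloor$. The certificate positions divide $[0,\rho]$ into at most $t$ intervals. Take a longest one, $[\alpha,\beta]$, which has length at least $td$. Put $c_i=\alpha+(i-1)d$ for $1\le i\le t$, so $c_t\le\beta-d$.

Let $F_j$ contain $v[c_j:|v|]$ and all words $v[c_j:p]\,e$, where $p\ge\beta$ is a certificate position and $e$ is attached to $p$. Each $f\in F_j$ is nonempty and satisfies $c_j+|f|\le m$. For all $i<j$, use output queries to check whether
$$\mathsf{out}(x\,v[0:c_i]\,f)=\mathsf{out}(x\,v[0:c_j]\,f)\quad\text{for all }x\in\{u,u'\},\ f\in F_j.\tag{2}$$

1. If (2) holds for some $i<j$, delete $v[c_i:c_j]$ from $v$ and shift the positions $p\ge\beta$ accordingly. The positions remain distinct. By (2), the outputs at the end of $v$ and at the shifted positions are unchanged. Positions $p\le\alpha$ are not affected. So $v$ is still a witness, and the certificate, if any, is still valid.
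2. Otherwise every pair $i<j$ has a word $f\in F_j$ that violates (2). These words and the positions $c_1,\dots,c_t$ form a new certificate, which replaces the old one.

In both cases $\rho$ decreases by at least $d\ge\rho/(2t^2)$. There are thus $\mathcal O(t^2\log m)$ rounds, with $\mathcal O(t^4)$ queries each.

*The result.* If there is no certificate at the end, then $|v|\le t^2$ and we return $v$ as in case (a).

Otherwise let $y=v[0:p_t]$ and $v'=v[p_t:|v|]$. Both are nonempty. Query every $e_{ij}$ after each of the words $u\,v[0:p_h]$ and $u'v[0:p_h]$. This gives each position $p_h$ a left and a right vector of answers.

By the certificate, these $t$ pairs of vectors are distinct. Since $t>s^2$, one side has at least $s+1$ distinct vectors. The corresponding words are the marks of a block on that side, with witnesses among the $e_{ij}$. This is case (b). $\square$

### Lemma 3.3

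Consider the proper prefixes $z$ of $y$ from longest to shortest, and let $a$ be the input that follows $z$. For the longest prefix, the assumption says that $a$ separates $uz$ from $u'z$ or that $uza\not\equiv u'za$. For the others, $uza\not\equiv u'za$ holds by the previous step. If $uz\equiv u'z$, a refinement step therefore makes them inequivalent. $\square$

### Lemma 3.4

For $h=1,2,4,\dots$, check whether $xy^hy_j\equiv xy_j$ for all $j$. We claim that this fails once $h\ge n$.

The state $q$ reached by $xy^h$ then lies on a cycle of the map $\delta(\cdot,y)$. Hence all $s+1$ states $\delta(q,y_j)$ lie in the component of $q$, and two of them coincide. The words $xy_j$ are pairwise inequivalent, so the check fails.

We thus find $j$ and $h<2n$ with $xy^hy_j\not\equiv xy_j$. Binary search on the exponent gives $i<h$ with $xy^iy_j\not\equiv xy^{i+1}y_j$. For $z=y^iy_j$ we now have $x\equiv xy$ and $xz\not\equiv xyz$. A second binary search gives a prefix $z'a$ of $z$ with $xz'\equiv xyz'$ and $xz'a\not\equiv xyz'a$. This allows a refinement step. $\square$

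### Lemma 3.5

Before each call of Advance, $v$ separates $uy$ from $u'y$. By Lemma 3.2, the recorded left blocks form an aligned sequence, and so do the right blocks. Each sequence has fewer than $n$ members, so the loop terminates. All marks extend $u$ or $u'$, so the stack remains aligned.

At most $2b$ blocks are recorded, and every call except the last records one. This gives at most $2b+1$ calls.

When the loop ends, $y$ meets the assumption of Lemma 3.3. The end of each pushed block is $uz$ or $u'z$ for a prefix $z$ of $y$ with $uz\equiv u'z$. This prefix is proper, because the last call appended a nonempty word. So Split divides each of the $g$ classes of the pushed ends. Taking $z=\varepsilon$, it also divides the class of $u$. $\square$

### Theorem 3.6

*The calls are valid.* In (R4) the stack is empty. In (R1), alignment ensures that all remaining ends are prefixes of all marks of the popped block. So every call of Separate meets the assumptions of Lemma 3.5. Every call of Pump meets those of Lemma 3.4: in (R1c) the marks are pairwise inequivalent, and in (R3) the basis words are.

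*Termination.* Each application of (R1b), (R1c) or (R3), and each non-final application of (R4), increases $c(E)$. There are at most $n-1$ such applications in total. Rule (R2) is applied at most $n-1$ times. Rule (R1a) is applied at most once per pushed block. So the algorithm terminates, which it does only on `yes`, after at most $n$ equivalence queries.

*The number of calls.* The quantity $D$ in (1) is zero at the start and at the end, since the stack is then empty. It changes in three ways.

1. Pushing $b$ blocks whose ends lie in $g$ classes increases $D$ by at least $b-g$.
2. If refinement increases $c(E)$ by $\gamma$, the number of classes among the ends increases by at most $\gamma$. So refinements decrease $D$ by at most $n-1$ in total.
3. A pop in (R1a) leaves $D$ unchanged. A pop in (R1b) or (R1c) decreases $D$ by one, and this happens at most $n-1$ times.

Summing over all calls of Separate gives $\sum(b-g)\le2(n-1)$. By Lemma 3.5, $\sum g\le n-1$, and hence $\sum b\le3(n-1)$. There are at most $n-1$ calls of Separate. The number of calls of Advance is therefore at most
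$$\sum(2b+1)\le7(n-1).\qquad\square$$

### Theorem 3.7

Rule (R4) passes two words of length at most $n$ to Separate. Each call of Advance extends the current words by at most $t^2$ inputs. By Theorem 3.6, all marks, all ends and all words $uy,u'y$ have length $\mathcal O(s^4n)$. Classifying a word $x$ costs at most $n(|x|+n)$ symbols over the whole run.

| Source | Work in total | Symbols |
|---|---|---|
| Basis and hypotheses | $\mathcal O(kn)$ words of length at most $n$ | $\mathcal O(kn^3)$ |
| Advance, and the search in (R4) | $\mathcal O(s^{12}n\log m)$ queries | $\mathcal O(s^{12}n(m+s^4n)\log m)$ |
| Classifications in (R1), Separate and Split | $\mathcal O(s^4n)$ words of length $\mathcal O(s^4n)$ | $\mathcal O(s^8n^3)$ |
| Checks in (R3) | $\mathcal O(sn^2)$ words of length $\mathcal O(sn)$ | $\mathcal O(s^2n^4)$ |
| Pump | $\mathcal O(sn\log n)$ words of length $\mathcal O(s^4n^2)$ | $\mathcal O(s^5n^4\log n)$ |

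The term $n^2\log m$ is at most $nm\log m$ if $m\ge n$, and at most $n^2\log n$ otherwise. Summing the rows gives the bound. Only the second row contains queries whose length depends on $m$. All computations between queries take polynomial time. $\square$

### Lemma 4.1

A *partial automaton* is a finite set of states with a partial transition function over $I$. We fix one, called $\mathcal A$, with $K$ states.

- For $s\ge2$, it is the disjoint union of all partial automata on $\{1,\dots,s^2\}$.
- For $s=1$, it has one state for each input $a$, so we put $K=k$. This state has no transition on $a$ and loops on all other inputs.

For positions $i<j$ of $w$, say that $i$ *triggers* $j$ if some state of $\mathcal A$ has a run on $w[i:j-1]$ but not on $w[i:j]$. In particular, $j-1$ triggers $j$.

If any partial automaton with at most $s^2$ states has such a state, then $i$ triggers $j$. For $s\ge2$, that automaton embeds in $\mathcal A$. For $s=1$, the $j$-th input of $w$ cannot occur in $w[i:j-1]$, so the state of $\mathcal A$ for this input works.

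Position $0$ has *depth* $0$. The depth of $j\ge1$ is one more than the least depth of a position that triggers it.

*Construction.* Keep the inputs at the positions of depth at most $N$. These divide the rest of $w$ into *gaps*. For $s=1$, delete the gaps. For $s\ge2$, whenever two prefixes of a gap induce the same partial map on the states of $\mathcal A$, delete the part between them. This preserves the map of the gap, and eventually leaves fewer than $(K+1)^K$ inputs in it. The resulting word is $w_N$. It can be computed in time polynomial in $|w|$ and $K$.

*Length.* Let $R_j^d$ be the set of states of $\mathcal A$ that are reached from some state by a word $w[i:j]$, where $i\le j$ has depth at most $d$.

If $d$ is less than the depth of $j$, then $R_j^d$ is the image of $R_{j-1}^d$ under the $j$-th input, so $|R_j^d|\le|R_{j-1}^d|$. If $j$ has depth exactly $d+1$, some state of $R_{j-1}^d$ has no transition on this input, and the inequality is strict.

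Hence the vector $(|R_j^0|,\dots,|R_j^{N-1}|)$ never increases lexicographically, and it decreases at every kept position. Its entries form a nondecreasing sequence in $\{0,\dots,K\}$, and there are $\binom{N+K}{K}$ such sequences. So fewer than $\binom{N+K}{K}$ positions are kept, and $|w_N|\le B(N)$.

*Correctness.* Let the outputs of two machines in $\mathcal C(N,k,s)$ on $w$ first differ at position $j$. A component, with its internal transitions, is a partial automaton. So each component change of a machine is triggered by its previous change, or by position $0$. All component changes therefore have depth at most $N-1$.

Let $i<j$ be the last position at which either machine changes component, or $0$ if there is none. Form the product of the two components occupied at position $i$, and remove the transitions with different outputs. From the current pair of states, this partial automaton has a run on $w[i:j-1]$ but not on $w[i:j]$. So $i$ triggers $j$, and position $j$ is kept.

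During each gap, both machines stay within a component. The shortened gap therefore takes them to the same states as the original gap. They reach the input at position $j$ in the same states as before, and their outputs differ there. $\square$

### Theorem 4.2

Keep a counter $N$, initially $1$. When (R4) receives a counterexample $w$, query $w_N$ instead of $w$. While $w_N$ is not a counterexample, increase $N$ by one and try again. Then continue (R4) with $w_N$.

By (R3), both the target and the hypothesis are in $\mathcal C(n,k,s)$. By Lemma 4.1, $N$ never exceeds $n$. There are thus at most $2n$ of these queries over the whole run. Each of them, and each counterexample that is processed, has length at most $\min\{m,B(n)\}$. The claim follows from Theorems 3.6 and 3.7. $\square$
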